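# Return Times and the Limits of Nonparametric Estimation in Dynamic Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a stationary nonparametric panel autoregression with additive fixed effects. As in Lee (2005), the regression function is estimated on a compact interval and is assumed smooth only there. Suppose that it has Hölder smoothness $\delta>1/2$, that $T=O(N)$, that the return time to the interval has a tail bounded by a multiple of $\rho^k$, and that successive visits overlap. The last two conditions are imposed at resolution $1/(NT)$. The panel length needed for the mean square rate $(NT)^{-2\delta/(2\delta+1)}$ then has the sharp threshold
$$T^*=\frac{\delta}{2\delta+1}\cdot\frac{\log N}{\log(1/\rho)} .$$
For any fixed $\alpha\in(0,1)$, a series estimator that differences the data at return times attains this rate if $T\ge(1+\alpha)T^*$. No estimator attains it if $T\le(1-\alpha)T^*$, because the minimax risk is at least of order $T^{-2}\rho^{2T}$ for every $N$. This lower bound holds with i.i.d. errors, uniformly geometric β-mixing, and a regression function that is linear on the interval and point identified by three observations. It uses the absence of uniform bounds on the error density, the fixed effects, and the regression function outside the interval.

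*Key words and phrases:* Dynamic panel, fixed effects, minimax lower bound, return time, series estimation, trimming.

*JEL classifications:* C14, C23

## 1 Introduction

In nonparametric regression, what a function does outside an interval has no bearing on how well it can be estimated inside. Lee (2005) carries this principle to dynamic panels with fixed effects. The autoregressive function is estimated on a compact set and must be smooth there, while elsewhere it need only be measurable and stable. We show that this locality has a price, and we compute the price in time periods.

The existing theory covers two extremes. Lee (2005, 2014) studies a within-group series estimator when $N$ and $T$ are comparable and corrects its Nickell (1981) bias. For splines, the mean square bound in Lee (2005, Theorem 3.1) is at best $(NT)^{-\delta/(\delta+1)}$, which is slower than the rate $(NT)^{-2\delta/(2\delta+1)}$ of Stone (1982). Su and Lu (2013) observe that first differences give a Fredholm equation of the second kind, and they construct local polynomial estimators for fixed $T$. Their equation links the function on the interval to its values wherever the process can move next. We know of no lower bound for this model that reflects the fixed effects.

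This paper gives upper and lower bounds that meet at a sharp threshold. The upper bound comes from differencing each visit to the interval against the next visit. The estimator needs no bias correction, allows martingale difference errors, and attains Stone's rate with $T$ of order $\log N$.

The lower bound is the main result. It shows that neither the order $\log N$ nor its constant can be improved in our class. For fixed $T$, even the slope of a function known to be linear on the interval has no uniformly consistent estimator. Every model used in the proof satisfies Lee's Assumptions E1 and E2, and all of them obey a common geometric bound on the β-mixing coefficients.

Several earlier ideas are related. The estimator applies the instruments of Anderson and Hsiao (1981), and the equation of Su and Lu, to the process watched only on the interval. Membership of the interval acts as a predetermined selection indicator, and Czarnowske and Stammann (2026) correct the bias from such selection in parametric models with comparable $N$ and $T$. Chamberlain (2022) and Bonhomme, Dano and Graham (2023) show that feedback can destroy identification in other panel models. Chernozhukov et al. (2013) obtain bounds on partially identified effects that shrink exponentially in $T$. Our models, in contrast, are point identified and have no free feedback process. We create feedback by storing information in the low-order digits of the state, a device that Shah and Peters (2020) use for conditional independence testing. We conceal it with a random rough nuisance, in the manner of Ritov and Bickel (1990) and Robins and Ritov (1997).

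Section 2 sets out the model. Section 3 treats the estimator and Section 4 the lower bound. Section 5 concludes, and the Appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean norm, the spectral norm, or the $L^2$ norm on the interval. Total variation distance is the supremum over events. The positive constants $c$ and $C$ may change between lines and never depend on $N$ or $T$.

## 2 Model

We observe $y_{i,0},\dots,y_{i,T}$ for $i=1,\dots,N$, where
$$y_{i,t}=m(y_{i,t-1})+\mu_i+u_{i,t}. \tag{1}$$
The index $i$ is dropped when possible. The target is $m$ on $\mathcal Y_c=[-1,1]$. Since constants can be moved between $m$ and $\mu$, the loss is
$$\|\widehat m-m\|_*^2=\min_{a\in\mathbb R}\int_{\mathcal Y_c}\{\widehat m(y)-m(y)-a\}^2dy .$$
Fix $\delta>1/2$, $\rho\in(0,1)$ and $B\ge1$.

**Assumption E** *The pairs $(\mu_i,\{y_{i,t}\}_{t\ge0})$ are i.i.d. over $i$, and $\{y_t\}$ is strictly stationary. With $\mathcal F_t=\sigma(\mu,y_0,\dots,y_t)$, we have $\mathbb E(u_t|\mathcal F_{t-1})=0$ and $\mathbb E(u_t^2|\mathcal F_{t-1})\le B$.*

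**Assumption S** *The function $m$ is Borel measurable, $m(0)=0$, and its Hölder norm of order $\delta$ on $\mathcal Y_c$ is at most $B$.*

The lower bound is proved under the following additional restrictions.

**Assumption I** *(i) The errors are i.i.d. and independent of $(\mu,y_0)$, have an everywhere positive density, and satisfy $\mathbb E|u_t|^5\le B$. (ii) The function $m$ and the variable $\mu$ are bounded. (iii) Given $\mu$, the chain is stationary and its β-mixing coefficients satisfy $\beta(k)\le Be^{-k/B}$.*

The bounds in (ii) may depend on the model, as do the corresponding bounds in Lee's Assumption E2. Assumptions E and I together imply Lee's E1 and E2. They also give identification, through the equation of Su and Lu (2013).

**Proposition 2.1** *Under Assumptions E and I, the law of $(y_0,y_1,y_2)$ determines $m$ almost everywhere, up to an additive constant.*

## 3 Return-Time Series Estimation

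### 3.1 Return-time estimator

Let $\tau_{i,t}$ be the first date after $t$ at which unit $i$ is in $\mathcal Y_c$. Equation (1) gives
$$y_{t+1}-y_{\tau_t+1}=m(y_t)-m(y_{\tau_t})+u_{t+1}-u_{\tau_t+1}. \tag{2}$$
If $y_t\in\mathcal Y_c$, this involves neither $\mu$ nor any value of $m$ outside $\mathcal Y_c$. The difference is usable when $d_{i,t}=\mathbf 1\{y_{i,t}\in\mathcal Y_c,\ \tau_{i,t}\le T-1\}$ equals one.

Divide $\mathcal Y_c$ into $K$ equal cells. Let $\mathcal H_K$ be the space of functions that are polynomials of degree less than $\delta$ on each cell, vanish outside $\mathcal Y_c$, and integrate to zero. Let $g$ be the vector of an orthonormal basis of $\mathcal H_K$, so that $\sup_y\|g(y)\|^2\le CK$.

Choose an integer $S$ with $1\le S\le T-1$, and write $\mathbb A$ for the average over $1\le i\le N$ and $0\le t<S$. Define
$$\widehat\Gamma=\mathbb A\big[d_t\,g(y_t)\{g(y_t)-g(y_{\tau_t})\}'\big],\qquad \widetilde\theta=\widehat\Gamma^{-1}\mathbb A\big[d_t\,g(y_t)(y_{t+1}-y_{\tau_t+1})\big],$$
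with $\widetilde\theta=0$ if $\widehat\Gamma$ is singular. Let $\widehat\theta$ be the projection of $\widetilde\theta$ on the ball of radius $2B$, and put $\widehat m=g'\widehat\theta$. The last $T-S$ periods serve only to wait for returns.

### 3.2 Regularity conditions

The next condition takes the place of Lee's eigenvalue condition W1. Write $\tau=\tau_0$.

**Assumption R** *For all intervals $I,J\subset\mathcal Y_c$ of length at least $1/(NT)$ and all integers $k\ge0$,*

*(i) $\mathbb E\big[(1+|u_1|)\mathbf 1\{y_0\in I,\ \tau>k\}\big]\le B|I|\rho^k$;*

*(ii) $\mathbb P(y_0\in I,\ y_\tau\in J)\ge|I||J|/B$.*

Part (i) bounds the design and the tail of the return time. Part (ii) says that successive visits connect all parts of the interval. No condition is placed on scales finer than $1/(NT)$, which is finer than any cell the estimator uses.

For example, suppose that $m$ and $\mu$ are bounded and the errors are i.i.d., with a bounded density that is bounded away from zero on compact sets. Then Assumption R holds for all intervals, with a suitable $B$ and with $\rho=\sup_{y,\mu}\mathbb P(y_1\notin\mathcal Y_c\mid y_0=y,\mu)$.

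Let $\mathcal P$ be the class of models satisfying Assumptions E, S and R. Let $\mathcal P_I$ be the subclass that also satisfies Assumption I.

### 3.3 Convergence rate

**Theorem 3.1 (Upper bound)** *Let $2\le T\le BN$, $1\le S\le T-1$ and $K=\lceil(NS)^{1/(2\delta+1)}\rceil$. Then*
$$\sup_{\mathcal P}\mathbb E\|\widehat m-m\|_*^2\le C\big\{(NS)^{-2\delta/(2\delta+1)}+\rho^{2(T-S)}\big\},$$
*where $C$ depends only on $\delta$, $\rho$ and $B$.*

The second term is the squared selection bias from visits that have no observed return. No mixing condition is needed.

## 4 Lower Bound

### 4.1 Main result

**Theorem 4.1 (Lower bound)** *There are $B_0$ and $c>0$, depending only on $\delta$ and $\rho$, such that for all $B\ge B_0$, $N\ge1$ and $T\ge2$,*
$$\inf_{\widehat m}\sup_{\mathcal P_I}\mathbb E\|\widehat m-m\|_*^2\ge c\big\{(NT)^{-2\delta/(2\delta+1)}+T^{-2}\rho^{2T}\big\}.$$
*The infimum is over all estimators. The bound $cT^{-2}\rho^{2T}$ still holds if $m$ is known to be linear on $\mathcal Y_c$.*

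The threshold $T^*=\delta\log N/\{(2\delta+1)\log(1/\rho)\}$ is the solution of $\rho^{2T^*}=N^{-2\delta/(2\delta+1)}$.

**Corollary 4.2 (Threshold)** *Let $B\ge B_0$ and $2\le T\le BN$, and fix $\alpha\in(0,1)$. Let $\mathcal R$ be the minimax risk over either $\mathcal P$ or $\mathcal P_I$.*

*(i) If $T\ge(1+\alpha)T^*$, then $\mathcal R$ is of exact order $(NT)^{-2\delta/(2\delta+1)}$.*

*(ii) If $T\le T^*$, then $cT^{-2}\rho^{2T}\le\mathcal R\le C\rho^{2T}$. In particular, if $T\le(1-\alpha)T^*$, the risk exceeds the rate in (i) by a factor of at least $cN^{2\alpha\delta/(2\delta+1)}/(\log N)^2$.*

The idea of the proof is as follows. Change the slope of $m$ by $\epsilon$. At most visits, the change can be masked by selecting which units return soon. At the last visit before a long absence, it can be passed off as a change in the fixed effect. Together these require long absences with probability of order $\epsilon T$, and Assumption R allows probability of order $\rho^T$. Section 4.2 makes the masking exact, using a mechanism with memory. Section 4.3 builds that mechanism into a first-order autoregression with i.i.d. errors.

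### 4.2 Two mechanisms with the same observable law

Let $f(u)=e^{-|u|/\sigma}/(2\sigma)$ and $\nu=f*f$. Choose $\sigma$, depending only on $\rho$, so that $\int_{|x|>1/2}\nu\le\rho^5/8$. Put
$$q=c_1\rho^T,\qquad \epsilon=c_2q/T,$$
where $c_1$ and then $c_2$ are chosen small, depending only on $\rho$.

Fix a smooth $h$ supported in $[-2,2]$, with $|h|\le2$ and $h(x)=x$ on $\mathcal Y_c$. The two hypotheses are
$$m_j(x)=x/4+j\epsilon h(x),\qquad j=0,1 .$$
For small $c_2$ we have $1/8\le m_j'\le3/8$. Define
$$\underline f(e)=\frac1{2\sigma}\exp\Big\{-\frac{\sqrt{e^2+\epsilon^2}+2\epsilon}{\sigma}\Big\}.$$
Since $|\epsilon h|\le2\epsilon$,
$$1-q\le e^{-5\epsilon/\sigma}\le\frac{\underline f(e)}{f(e-j\epsilon h(x))}\le1 . \tag{3}$$

Let $p(\mu)$ be the density proportional to $\exp(-\sqrt{1+\mu^2})$. For a list $H$ of at most $T$ pairs $(x_l,z_l)$, set
$$w(\mu,H)=p(\mu)\prod_l\underline f(z_l-m_0(x_l)-\mu),\qquad r_0(x)=\frac{w(\mu-\epsilon h(x),H)}{w(\mu,H)},\qquad r_1(x)=1,$$
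and
$$\chi_j=\Big(1-\sigma^2\frac{d^2}{dx^2}\Big)\{\nu(r_j-1)\},\qquad \kappa_j=\frac12+\Big(\frac1q-\frac12\Big)\frac{\chi_j}{f}.$$
We suppress the dependence on $(\mu,H)$. Lemma A1.2 shows that $0\le\kappa_j\le1$.

*Mechanism $j$* draws $\mu$ from $p$ and then runs in rounds. Each period emits a mark (rest, $x$ or $z$) and a value. The value in a rest period is a fresh draw from $f$. Each round is independently *special* with probability $q$, and is otherwise *ordinary*. At the start of a round, $H$ lists the pairs $(x,z)$ from the rounds after the last stop, keeping only the latest $T$. A round has four steps.

1. Its first period is a rest period. Draw $\xi$ from $f$. An ordinary round makes a *visit*. A special round makes a visit with probability $\kappa_j(\xi)$ and is otherwise *blank*.
2. In a visit, the second and third periods emit $x=\xi+u$ and $z=m_j(x)+\mu+u'$, with fresh draws $u,u'$ from $f$. In a blank round they are rest periods.
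3. The fourth period is a rest period. An ordinary round *continues* with probability $\underline f(z-m_0(x)-\mu)/f(u')$ and otherwise *stops*. A special round always stops.
4. A fair coin decides whether one rest period is appended. A stop appends $T$ further rest periods. The next round then begins.

By (3), an ordinary round stops with conditional probability at most $q$.

**Proposition 4.3** *For every $t_0\geq1$, the marks and values in periods $t_0,\dots,t_0+T$ have the same law under mechanisms 0 and 1.*

### 4.3 Embedding in an autoregression

Draw independent *pools* $\mu^1,\dots,\mu^M$ i.i.d. from $p$ and $u^1,\dots,u^M$ i.i.d. from $f$. Run mechanism $j$ with every draw from $p$ or $f$ replaced by a pool entry with an independent uniform label. All the decision probabilities are computed by the same formulas as before.

Given the pools, this is a finite automaton. Its state records:

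- the label of $\mu$;
- the position in the current round, and the labels and decisions of that round;
- which of the coming $T$ rounds are special;
- the labels that determine $H$, when these are needed.

Whether round $k+T$ is special is decided in the first period of round $k$. Labels for $H$ are stored only while a special round is pending. They are erased at the end of any round after which none is pending.

All decisions, and the label of $\xi$, are drawn in rest periods. We generate those of period $t$ from one uniform variable $\zeta_t\in[0,1]$, taking $\lceil M\zeta_t\rceil$ as the label of $\xi$. Number the states $s=1,\dots,M'$, where $M'$ depends only on $M$ and $T$. Write $b(s)$ for the stored label of $\mu$ and $\xi(s)$ for the stored value of $\xi$.

Take $L\ge20$, and $\eta>0$ with $\eta M'+\eta^2\le1/(4NT)$. In model (1), let the fixed effect be $L+\mu^b$ and the error be $u^{a_t}+\eta^2\zeta_t$, where $b$ and the $a_t$ are independent uniform labels. We center the error by moving its mean into the fixed effect. This does not change the process, and we omit it from the formulas.

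For a state $s$ that precedes a rest period or an $x$ period, define
$$v(s)=-L-\mu^{b(s)}+\eta s+\begin{cases}-L&\text{before a rest period},\\ \xi(s)&\text{before an $x$ period}.\end{cases}$$
Set $m=m_j$ on $[-L/2,L/2]$. Suppose that $m(y_t)=v(s)$. Before a rest period, the next observation is
$$-L+\mu^b-\mu^{b(s)}+u^a+\eta s+\eta^2\zeta . \tag{4}$$
Before an $x$ period, and for $L$ as in (G2) below, the next two observations are
$$x=x^0+\eta s+\eta^2\zeta\quad\text{and}\quad L+m_j(x)+\mu^b+u^{a'}+\eta^2\zeta', \tag{5}$$
where $x^0=\xi(s)+\mu^b-\mu^{b(s)}+u^a$.

As $\zeta$ and $\zeta'$ vary, (4) sweeps out a *code interval* indexed by $(s,b,a)$. The second expression in (5) sweeps out a code interval indexed by $(s,b,a,a')$.

Let $\widehat F$ be the empirical law of $u^1,\dots,u^M$. Call the pools *good* if the following hold.

**(G1)** We have $\int|u|^5d\widehat F\le2\int|u|^5f$. The law $\widehat F*\widehat F$ gives mass at most $\rho^5/4$ to $\{|x|>1/2\}$. It gives mass within a factor two of $\int_I\nu$ to every interval $I\subset[-2,2]$ of length at least $1/(2NT)$.

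**(G2)** All pool entries lie in $[-L/20,L/20]$.

**(G3)** The code intervals are pairwise disjoint.

Under (G2), the value (4) is below $-L/2$. In (5), the first value lies in $[-L/2,L/2]$ and the second exceeds $L/2$. Under (G3), a point $y$ of a code interval reveals the index of that interval, and in case (4) it also reveals $\zeta$. It therefore determines the next state $s'$ of the automaton, in which the revealed label $b$ overwrites $b(s)$.

Define $m(y)=v(s')$ at such points. At all other points with $|y|>L/2$, let $m(y)=v(s_*)$ for a fixed state $s_*$ that begins a round. Then $m$ is Borel measurable, bounded, and linear on $\mathcal Y_c$.

Once $b(s)=b$, the process (1) reproduces the pooled mechanism. Rest values are shifted by $-L$, values of $z$ are shifted by $L$, and all values are perturbed by $O(\eta)$. The Appendix shows that, for suitable $M$, $L$ and $\eta$, a sample reveals neither the pools nor the perturbation.

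## 5 Concluding Remarks

When smoothness is local, the fixed effect has to be removed by comparing two visits to the region of interest. The tail of the time between visits then determines how long the panel must be. In the class studied here, $(1+o(1))T^*$ marks the boundary for Stone's rate, and return-time differencing reaches that boundary.

Two questions remain open. Below the threshold, our bounds differ by a factor of order $T^2$, which is at most of order $(\log N)^2$. In addition, the least favorable models have large jumps and highly irregular error densities. Theorem 4.1 therefore does not apply to classes with uniform bounds on those features, and it does not conflict with limit theory for a fixed smooth model. It shows that stationarity, i.i.d. errors, geometric mixing and local smoothness, even with Assumption R, are not enough for uniform consistency at fixed $T$.

## Appendix A: Mathematical Proofs

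### A.1 Useful lemmas

**Lemma A1.1** *Under Assumptions E and R, for $K$ as in Theorem 3.1 and $N\ge C$, every $\psi\in\mathcal H_K$ satisfies*

*(i) $\mathbb E[(1+|u_1|)\psi(y_0)^2\mathbf 1\{\tau>k\}]\le C\rho^k\|\psi\|^2$ for $k\ge0$;*

*(ii) $\mathbb E[\mathbf 1\{y_0\in\mathcal Y_c\}\psi(y_\tau)^2]=\mathbb E\psi(y_0)^2$;*

*(iii) $\mathbb E[\mathbf 1\{y_0\in\mathcal Y_c\}\psi(y_0)\{\psi(y_0)-\psi(y_\tau)\}]\ge c\|\psi\|^2$.*

**Lemma A1.2** *For small $c_2$, we have $0\le\kappa_j\le1$ for all $(\mu,H)$. Given $\mu$ and the earlier rounds, a round of mechanism $j$ makes a visit at $x$ with density $(1-q/2)\nu(x)r_j(x)$.*

**Lemma A1.3** *For almost all pools satisfying (G2), condition (G3) holds for all sufficiently small $\eta$.*

**Lemma A1.4** *Fix good pools and consider the model of Section 4.3, with centered error law $F$.*

*(i) Given the fixed effect, the chain has a unique stationary law. From any initial point or automaton state, its law after $k$ periods is within $C_T\vartheta^k$ of that law in total variation. Here $\vartheta<1$ depends only on $\rho$, and $C_T$ only on $\rho$ and $T$.*

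*(ii) Replace $F$ by $(1-\gamma)F+\gamma\mathcal N(0,1)$. For all small $\gamma>0$, the stationary model belongs to $\mathcal P_I$ whenever $B\ge B_0(\delta,\rho)$. As $\gamma\to0$, the law of the sample converges in total variation to its law at $\gamma=0$.*

**Lemma A1.5** *Let $\overline P_j$ be the stationary law of the whole sample in Section 4.3, averaged over the pools conditional on their being good. For any $N$ and $T$, one can choose $M$, $L$ and $\eta$ so that $\overline P_0$ and $\overline P_1$ are at total variation distance at most $1/2$.*

### A.2 Proofs of lemmas in A.1

**Proof of Lemma A1.1** On each cell $I$, equivalence of norms for polynomials gives $|I|\sup_I\psi^2\le C\int_I\psi^2$. Summing R(i) over the cells proves (i).

For Borel $A\subset\mathcal Y_c$, let $a_k=\mathbb P(y_0,\dots,y_{k-1}\notin\mathcal Y_c,\ y_k\in A)$. These events are disjoint, so $a_k\to0$. By stationarity,
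$$\mathbb P(y_0\in\mathcal Y_c,\ \tau=k,\ y_k\in A)=a_{k-1}-a_k .$$
Summing gives $\mathbb P(y_0\in\mathcal Y_c,\ y_\tau\in A)=\mathbb P(y_0\in A)$, which proves (ii).

By (ii), the left side of (iii) equals $\mathcal E(\psi)^2/2$, where
$$\mathcal E(\psi)^2=\mathbb E[\mathbf 1\{y_0\in\mathcal Y_c\}\{\psi(y_0)-\psi(y_\tau)\}^2].$$
Split each cell into $n$ equal parts and let $\overline\psi$ be the average of $\psi$ on each part. For fixed $n$ and large $N$, the parts have length at least $1/(NT)$. Since $\int\overline\psi=0$, R(ii) gives $\mathcal E(\overline\psi)^2\ge4\|\overline\psi\|^2/B$.

On a cell $I$ we have $|\psi-\overline\psi|\le Cn^{-1}\sup_I|\psi|$. The arguments for (i) and (ii) therefore give
$$\|\psi-\overline\psi\|+\mathcal E(\psi-\overline\psi)\le C\|\psi\|/n .$$
Since $\mathcal E$ is a seminorm, taking $n$ to be a large constant proves (iii). ■

**Proof of Lemma A1.2** The first two derivatives of $\log w$ in $\mu$ are bounded by $1+T/\sigma$ and $1+T/(\sigma\epsilon)$. By the chain rule, $\log r_0$ and its first two derivatives in $x$ are bounded by $C\epsilon T$. Since $\epsilon T\le1$, the same holds for $r_0-1$ and its first two derivatives.

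The density $\nu(x)=(1+|x|/\sigma)e^{-|x|/\sigma}/(4\sigma)$ is twice continuously differentiable, and $r_0-1$ vanishes outside $[-2,2]$. Hence $|\chi_0|\le C\epsilon Tf=Cc_2qf$. This gives $0\le\kappa_0\le1$ for small $c_2$, and $\kappa_1=1/2$.

The Laplace density satisfies $f*(\phi-\sigma^2\phi'')=\phi$ for compactly supported $\phi\in C^2$. Thus $f*\chi_j=\nu(r_j-1)$, and the visit density is
$$(1-q)\nu+q\,f*(f\kappa_j)=(1-q/2)\nu+(1-q/2)\nu(r_j-1).\qquad■$$

**Proof of Lemma A1.3** There are finitely many code intervals, and (G2) separates those of type (4) from those of type (5). Each shrinks to a point as $\eta\to0$. It suffices to treat two intervals of the same type with the same limit. We mark the second index with tildes.

For type (4), if $s\ne\tilde s$ the intervals are at least $\eta-\eta^2$ apart. If $s=\tilde s$, then $\mu^b+u^a=\mu^{\tilde b}+u^{\tilde a}$, which almost surely forces equal indices.

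For type (5), the limit is $z^0=L+m_j(x^0)+\mu^b+u^{a'}$.

- If $a'\ne\tilde a'$, the derivative of $z^0-\tilde z^0$ in $u^{a'}$ is at least $1-2\cdot3/8>0$.
- If $b\ne\tilde b$, its derivative in $\mu^b$ is at least one, because $x^0$ is nondecreasing and $\tilde x^0$ is nonincreasing in $\mu^b$.

So, almost surely, equal limits force $a'=\tilde a'$ and $b=\tilde b$, and hence $x^0=\tilde x^0$. If $s\ne\tilde s$, the intervals are then at least $(\eta-\eta^2)/8-\eta^2$ apart, which is positive for small $\eta$. If $s=\tilde s$, then $u^a=u^{\tilde a}$, so the indices almost surely agree. ■

**Proof of Lemma A1.4** We condition on the label $b$. In this proof, $c$ and $C$ depend only on $\rho$.

[Step 1] We first establish regeneration. Call a round *clean* if neither it nor any of the next $T-1$ rounds is special. Just before a clean round, the automaton is in one fixed state, so $m(y_t)$ takes one fixed value. These times split the path into i.i.d. cycles. Let $D$ be the length of a cycle. Both $\mathbb P(D=4)$ and $\mathbb P(D=5)$ are at least $(1-q)^2/2\ge1/4$.

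Let $n$ be the number of special rounds in a cycle. Each must be scheduled within $T$ rounds of the previous one, so $\mathbb P(n\ge l)\le(Tq)^l$. The cycle has at most $1+Tn$ rounds.

Put $\lambda=\rho^{-1/12}$. For small $c_1$ and all $T$, we have $(1+q\lambda^T)^T\le2$ and $2\lambda^{6T}Tq\le1/2$. Conditioning on which rounds are special and using (3),
$$\mathbb E\lambda^D\le\mathbb E\Big[\lambda^{Tn}\{\lambda^5(1+q\lambda^T)\}^{1+Tn}\Big]\le2\lambda^5\sum_{l\ge0}(2\lambda^{6T}Tq)^l\le4\lambda^5. \tag{6}$$

We now use the standard argument for Kendall's renewal theorem. The renewal probabilities $U_k$ have generating function $1/\{(1-z)\Phi(z)\}$, where $\Phi(z)=\sum_{k\ge0}\mathbb P(D>k)z^k$. Over all laws with $\mathbb E\lambda^D\le4\lambda^5$ and mass at least $1/4$ at both 4 and 5, these $\Phi$ form a compact family of analytic functions on $|z|<\lambda$. By aperiodicity, none has a zero on $|z|\le1$. They are therefore uniformly bounded away from zero on a slightly larger disc. Cauchy's estimate shows that $U_k\to1/\mathbb ED$ at a uniform geometric rate.

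Decompose the law at time $k$ according to the last renewal, and use (6). Started at a renewal, this law is within $C\vartheta^k$ of the normalized occupation measure $\pi$ of a cycle, for some $\vartheta\in(1/\lambda,1)$. If the first renewal comes after a delay $D_0$, the distance is at most $C\vartheta^k\mathbb E\lambda^{D_0}$.

Under $\pi$ we have $\mathbb P(D_0=l)=\mathbb P(D>l)/\mathbb ED$, so $\mathbb E\lambda^{D_0}\le C$. For a stationary Markov chain, $\beta(k)$ is the $\pi$-average over starting points of the distance to $\pi$ after $k$ periods. Hence $\beta(k)\le C\vartheta^k$.

Next take an arbitrary starting point $y$. If $|y|\le L/2$, then (G2) puts the next observation above $L/2$. Outside $[-L/2,L/2]$, $m$ always equals some $v(s)$. Thus the stored label is correct within three periods, and a new round begins within $T+5$ more.

At most $T$ special rounds are then pending. Let $n$ be the number of further special rounds before the next clean round. Again $\mathbb P(n\ge l)\le(Tq)^l$, and at most $T+Tn$ rounds intervene. The calculation in (6) gives $\mathbb E\lambda^{D_0}\le C_T$. This proves (i).

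[Step 2] We verify Assumption R at $\gamma=0$. Start with the correct label and with the first $T$ rounds independently special with probability $q$. The special indicator, the draws $(\xi,u,u')$ and the duration $\ell$ are then i.i.d. across rounds, and $\mathbb E\ell\le5+2qT\le6$.

Call a round a *hit* if it is ordinary and $|\xi+u|\le1/2$. A hit visits $\mathcal Y_c$. By (G1) and (3), for small $c_1$,
$$\mathbb E[\rho^{-\ell}\mathbf 1\{\text{no hit}\}]\le\rho^{-5}\big(\rho^5/4+2q\rho^{-T}\big)\le1/2 .$$
So the total duration $\Sigma$ of the rounds preceding the next hit satisfies $\mathbb E\rho^{-\Sigma}\le2$. Also $\mathbb E(\rho^{-\ell}\mid\xi,u,u')\le2\rho^{-5}$.

The return time from a visit is at most $\ell+\Sigma$, where $\Sigma$ is counted from the following round and is independent of the current one. The observed $x$ is within $1/(4NT)$ of $\xi+u$. By (G1), for $|I|,|J|\ge1/(NT)$, each round therefore has two properties.

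- Its expected contribution to $\sum_t(1+|u_{t+1}|)\mathbf 1\{y_t\in I\}\rho^{-(\tau_t-t)}$ is at most $C|I|$.
- With probability at least $c|I||J|$, it visits $I$ and the next round visits $J$.

The first $t$ periods meet at most $t$ rounds. With probability tending to one, they contain at least $t/7$ rounds. By (i), expected time averages of bounded path functionals converge to their stationary expectations. Truncation and monotone convergence extend the upper bound to unbounded nonnegative functionals. Hence, in the stationary model,
$$\mathbb E[(1+|u_1|)\mathbf 1\{y_0\in I\}\rho^{-\tau}]\le C|I|,\qquad \mathbb P(y_0\in I,\ y_\tau\in J)\ge c|I||J| .$$
These imply Assumption R.

From an arbitrary starting point, the special indicators are fresh after $T$ complete rounds. So $\tau$ is stochastically bounded by $C_T+\Sigma$, and $\sup_y\mathbb P_y(\tau>k)=o(\rho^k)$.

[Step 3] Now let $\gamma>0$. This changes the transition kernel by at most $\gamma$ in total variation. Let $A_\gamma(k)$ be the largest distance between the $k$-step laws from two starting points, and let $A'_\gamma(k)=\sup_y\mathbb P_y(\tau>k)$. Both are submultiplicative in $k$ and, for fixed $k$, continuous at $\gamma=0$.

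Fix $\vartheta_1=(1+\vartheta)/2$. By Steps 1 and 2, there is $k_0$ such that $A_0(k)\le\vartheta_1^k/2$ and $A_0'(k)\le\rho^k/2$ for $k_0\le k\le2k_0$. For small $\gamma$, continuity and submultiplicativity give
$$A_\gamma(k)\le\vartheta_1^k,\qquad A'_\gamma(k)\le\rho^k\qquad\text{for all }k\ge k_0. \tag{7}$$

By (7), the stationary law exists, is unique, and is continuous in total variation at $\gamma=0$. The same continuity follows for finite stretches of the path and, by the tail bound in (7), for $(y_0,y_\tau)$. The intervals in Assumption R have length at least $1/(NT)$, and $\mathbb Eu_1^2\le C$. So for small $\gamma$, R(ii) persists with a doubled constant, and so do R(i) and the mixing bound for $k\le k_0$.

For $k>k_0$, use (7) together with $\beta(k)\le A_\gamma(k)$ and
$$\mathbb E[(1+|u_1|)\mathbf 1\{y_0\in I,\tau>k\}]\le\mathbb P(y_0\in I)(1+\mathbb E|u_1|)A'_\gamma(k-1).$$

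There are finitely many labels $b$, so one $\gamma$ serves for all of them. The error now has a positive density, and its fifth moment is at most $C$ by (G1). Assumption S holds because $m$ is linear on $\mathcal Y_c$ with slope at most $3/8$. This proves (ii). ■

**Proof of Lemma A1.5** We choose $t_0$, $M$, $L$ and $\eta$ in this order, for both values of $j$ at once.

First, start each unit as in Step 2 above. By Lemma A1.4(i), for large $t_0$ the joint law of periods $t_0,\dots,t_0+T$ for all units is within $1/20$ of the stationary law. This holds uniformly over $M$, $L$, $\eta$ and good pools.

Second, let $E$ be the event that the labels $b_i$ are distinct and that the labels $a_{i,t}$ and $\lceil M\zeta_{i,t}\rceil$ are all distinct, for $i\le N$ and $t\le t_0+T$. Choose $M$ so that $\mathbb P(E^c)\le1/20$ and (G1) fails with probability at most $1/60$. The latter is possible by the law of large numbers and the Glivenko–Cantelli theorem. Then choose $L$ so that (G2) fails with probability at most $1/60$.

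Let $Y^\eta$ be the paths of all units up to $t_0+T$, obtained by running the pooled automaton and applying (4) and (5). This is defined for all pools, and for good pools it is the autoregression. The sequence of automaton states does not depend on $\eta$.

Given $E$, the pool entries used are independent draws from $p$ and $f$. So $Y^0$ then consists of $N$ independent runs of mechanism $j$, with the shifts $\pm L$. By Proposition 4.3, the law $Q$ of their last $T+1$ periods does not depend on $j$.

Third, we show that, given $E$, $Y^\eta\to Y^0$ in total variation. Condition on all labels and all $\zeta_{i,t}$, and split the probability space according to the finitely many possible state sequences. On each piece, apply the bijection that subtracts $m_j(x)$ from the observation following each $x$ period.

After this bijection, each coordinate of $Y^0$ is linear in the pool entries and contains an entry $u^{a_{i,t}}$ that appears in no other coordinate. So its law on the piece has a Lebesgue density. The transformed $Y^\eta$ is its translate by a fixed vector that tends to zero with $\eta$. Continuity of translation in $L^1$ and dominated convergence prove the claim.

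Choose $\eta$ so that this distance is at most $1/20$. By Lemma A1.3, we can also ensure that the probability that (G2) holds and (G3) fails is at most $1/60$.

The passage from $\overline P_j$ to $Q$ has four steps: replacing the stationary start, dropping the conditioning on good pools, conditioning on $E$, and setting $\eta=0$. Each costs at most $1/20$. So both $\overline P_0$ and $\overline P_1$ are within $1/5$ of $Q$. ■

### A.3 Proofs of the main results

**Proof of Proposition 2.1** We have $\mathbb E(y_2-y_1|y_0)=\mathbb E\{m(y_1)|y_0\}-m(y_0)$. If two models give the same law, the bounded difference $\psi$ of their regression functions satisfies $\mathbb E\{\psi(y_1)|y_0\}=\psi(y_0)$. Stationarity then gives $\mathbb E\{\psi(y_1)-\psi(y_0)\}^2=0$. The pair $(y_0,y_1)$ has a positive density, so $\psi$ is constant almost everywhere. ■

**Proof of Theorem 3.1** The loss is bounded by $C$, and $S\le BN$. We may therefore assume that $N$ and $T-S$ exceed any given constant.

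On $\mathcal Y_c$, write $m=\overline m+g'\theta+\Delta$, where $\overline m$ is the average of $m$ and $g'\theta$ is its projection on $\mathcal H_K$. Then $\|\theta\|\le2B$ and $\sup|\Delta|\le CK^{-\delta}$. The loss equals $\|\widehat\theta-\theta\|^2+\|\Delta\|^2$, and $\|\widehat\theta-\theta\|\le\|\widetilde\theta-\theta\|$.

[Step 1] We bound $\widehat\Gamma^{-1}$. A visit at $t<S$ has $d_t=0$ only if its return takes more than $T-S$ periods. By Lemma A1.1 and the Cauchy–Schwarz inequality, every unit vector $v$ satisfies
$$v'(\mathbb E\widehat\Gamma)v\ge c-C\rho^{(T-S)/2}\ge c/2 .$$

Both $\widehat\Gamma$ and $\widehat G=\mathbb A[g(y_t)g(y_t)']$ are averages of $N$ i.i.d. matrices of the form $X=S^{-1}\sum_ta_tb_t'$. Here $\|a_t\|^2$ and $\|b_t\|^2$ are at most $CK$. By Lemma A1.1, $\|\mathbb Ea_ta_t'\|$ and $\|\mathbb Eb_tb_t'\|$ are at most $C$. Since $\|Xv\|^2\le CKS^{-1}\sum_t(b_t'v)^2$, and similarly for $X'$, the norms $\|X\|$, $\|\mathbb EX'X\|$ and $\|\mathbb EXX'\|$ are all at most $CK$.

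We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $n\times n$ matrices with $\|Z_i\|\le R$ and $\max\{\|\sum\mathbb EZ_iZ_i'\|,\|\sum\mathbb EZ_i'Z_i\|\}\le V$, it states that
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge x\Big)\le2n\exp\{-x^2/(2V+2Rx/3)\}.$$
It follows that $\|\widehat\Gamma^{-1}\|+\|\widehat G\|\le C$ outside an event of probability at most $CKe^{-cN/K}$. Since $K\le CN^{2/(2\delta+1)}$ and $\delta>1/2$, this probability is at most $C/(NS)$.

[Step 2] By (2), $\widehat\Gamma(\widetilde\theta-\theta)=V_1-V_2-V_3+V_4$ when $\widehat\Gamma$ is invertible, where
$$V_1=\mathbb A[g(y_t)u_{t+1}],\qquad V_2=\mathbb A[d_tg(y_t)u_{\tau_t+1}],$$
$$V_3=\mathbb A[\mathbf 1\{\tau_t\ge T\}g(y_t)u_{t+1}],\qquad V_4=\mathbb A[d_tg(y_t)\{\Delta(y_t)-\Delta(y_{\tau_t})\}].$$

The summands of $V_1$ are martingale differences. So are those of $V_2$ once they are indexed by $k=\tau_t$, because each $k$ is the return time of at most one visit and that visit is known at time $k$. Hence $\mathbb E\|V_1\|^2+\mathbb E\|V_2\|^2\le CK/(NS)$.

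In $V_3$, only the last visit of a unit before time $T$ can contribute. Thus $\mathbb E\|V_3-\mathbb EV_3\|^2\le CK/(NS)$. For $\psi\in\mathcal H_K$, the Cauchy–Schwarz inequality, Lemma A1.1(i) and R(i) give
$$|\mathbb E[\psi(y_0)u_1\mathbf 1\{\tau>k\}]|\le C\rho^k\|\psi\| .$$
Therefore $\|\mathbb EV_3\|\le C\rho^{T-S}$. Finally, $\|V_4\|\le2\|\widehat G\|^{1/2}\sup|\Delta|$.

The risk is thus at most $C\{K/(NS)+K^{-2\delta}+\rho^{2(T-S)}\}$, and the choice of $K$ gives the result. ■

**Proof of Proposition 4.3** Rest values are i.i.d. and independent of everything else, so we ignore them. By Lemma A1.2, given $\mu$ and the earlier rounds, the outcome of a round has the following law:
$$\begin{aligned}
\text{continue with }(x,z):&\quad(1-q)\nu(x)\underline f(z-m_0(x)-\mu),\\
\text{stop with }(x,z):&\quad(1-\tfrac q2)\nu(x)r_j(x)f(z-m_j(x)-\mu)-(1-q)\nu(x)\underline f(z-m_0(x)-\mu),\\
\text{stop blank}:&\quad1-(1-\tfrac q2)\textstyle\int\nu r_j .
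\end{aligned}$$
The first line does not depend on $j$ or $H$. The total probability of a stop is $1-(1-q)\int\underline f$, which does not depend on $j$, $H$ or $\mu$. So the sequence of stops and fair coins has the same law under both mechanisms and is independent of $\mu$. We condition on this sequence, which fixes the dates of all rounds.

Call a round *seen* if its second or third period lies in $\{t_0,\dots,t_0+T\}$. If no stopping round is seen, the two laws agree by the first line.

Suppose that a stopping round is seen. Every stop is followed by more than $T$ rest periods, so all other seen rounds are continuing rounds that belong to its list $H$. Integrate out the other stopping rounds, and then the continuing rounds outside $H$. This produces constants. The joint density of $\mu$, $H$ and the seen stop is thus a constant times $w(\mu,H)\prod_l\nu(x_l)$ times the second or third line.

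The substitution $\mu\mapsto\mu+\epsilon h(x)$ gives
$$\int w(\mu,H)r_0(x)f(z-m_0(x)-\mu)\,d\mu=\int w(\mu,H)f(z-m_1(x)-\mu)\,d\mu$$
and
$$\int w(\mu,H)r_0(x)\,d\mu=\int w(\mu,H)\,d\mu .$$
So both kinds of stop have the same joint law with $H$ under the two mechanisms once $\mu$ is integrated out. ■

**Proof of Theorem 4.1** We prove the two terms separately.

For the second term, note that $\|m_1-m_0\|_*^2=2\epsilon^2/3$. For any estimator, the two events $\{\|\widehat m-m_j\|_*^2<\epsilon^2/6\}$, $j=0,1$, are disjoint. By Lemma A1.5, for some $j$ the complement of the $j$th event has $\overline P_j$-probability at least $1/4$. The same is then true for some good pools.

By Lemma A1.4(ii), this complement has probability at least $1/5$ under a model in $\mathcal P_I$ whose regression function equals $m_j$ on $\mathcal Y_c$. The risk in that model is at least
$$\epsilon^2/30=c\,T^{-2}\rho^{2T}.$$

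The first term follows from the usual argument. Let $\mu=0$ and $u_t\sim\mathcal N(0,\sigma_0^2)$, with $\mathbb P(|u_t|>1/2)\le\rho$. For $|m|\le1/2$, the transition densities are uniformly bounded above, and bounded below on $\mathcal Y_c$. The chain enters $\mathcal Y_c$ from any point with probability at least $1-\rho$. Assumptions E, I and R therefore hold for large $B_0$, with mixing given by Doeblin's condition.

Let $\varphi$ be smooth, nonzero, supported in $(0,1)$ and of integral zero. Put $n=8\lceil(NT)^{1/(2\delta+1)}\rceil$ and
$$m_\omega(y)=c_0n^{-\delta}\sum_{l=1}^n\omega_l\varphi(ny-l+1),\qquad\omega\in\{0,1\}^n.$$
For small $c_0$, these functions satisfy Assumption S and are bounded by $1/2$. The Varshamov–Gilbert lemma gives at least $2^{n/8}$ of them that are at $\|\cdot\|_*$-distance at least $cc_0n^{-\delta}$ from each other and from zero.

The stationary law of $y_0$ is a mixture of the laws $\mathcal N(m_\omega(y),\sigma_0^2)$. By convexity and the chain rule, the Kullback–Leibler divergence of the sample from its law under $m=0$ is at most
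$$N(T+1)\sup m_\omega^2/(2\sigma_0^2)\le Cc_0^2n .$$
For small $c_0$, this is less than one tenth of the logarithm of the number of alternatives. Under that condition, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by half the separation, under some hypothesis, with probability at least an absolute constant. The risk is therefore at least $cn^{-2\delta}$. ■

**Proof of Corollary 4.2** The lower bounds are Theorem 4.1. For (i), apply Theorem 3.1 with $S=\lceil\alpha T/4\rceil$. Then $T-S\ge T^*+\alpha T/4-1$, so
$$\rho^{2(T-S)}\le CN^{-2\delta/(2\delta+1)}\rho^{\alpha T/2}\le C(NT)^{-2\delta/(2\delta+1)},$$
where $C$ now also depends on $\alpha$. For (ii), take $S=1$ and use $N^{-2\delta/(2\delta+1)}=\rho^{2T^*}\le\rho^{2T}$. The last assertion follows from $\rho^{2T}\ge N^{-2(1-\alpha)\delta/(2\delta+1)}$ and $T\le C\log N$. ■

## References

Anderson, T.W., and C. Hsiao (1981). Estimation of dynamic models with error components, *Journal of the American Statistical Association*, 76, 598-606.

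Bonhomme, S., K. Dano, and B.S. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate, arXiv:2301.05733.

Chamberlain, G. (2022). Feedback in panel data models, *Journal of Econometrics*, 226, 4-20.

Chernozhukov, V., I. Fernández-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models, *Econometrica*, 81, 535-580.

Czarnowske, D., and A. Stammann (2026). Inference for fixed effects estimators when panels are unbalanced, arXiv:2607.10246.

Lee, Y. (2005). Nonparametric estimation of dynamic panel models, *mimeo*, Yale University.

Lee, Y. (2014). Nonparametric estimation of dynamic panel models with fixed effects, *Econometric Theory*, 30, 1315-1347.

Nickell, S. (1981). Biases in dynamic models with fixed effects, *Econometrica*, 49, 1417-1426.

Ritov, Y., and P.J. Bickel (1990). Achieving information bounds in non and semiparametric models, *Annals of Statistics*, 18, 925-938.

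Robins, J.M., and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, *Statistics in Medicine*, 16, 285-319.

Shah, R.D., and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure, *Annals of Statistics*, 48, 1514-1538.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression, *Annals of Statistics*, 10, 1040-1053.

Su, L., and X. Lu (2013). Nonparametric dynamic panel data models: Kernel estimation and specification testing, *Journal of Econometrics*, 176, 112-133.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics*, 12, 389-434.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, New York: Springer.
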